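# Disclosure versus Communication in Secure Approximate Mining of Association Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**—Several semihonest sites want the association rules of length at most $k$, over $d$ items, that hold in the union of their databases. They may omit rules that pass the thresholds by less than $\varepsilon$. They may disclose only the valid rules, each marked with one of $L$ grades of strength. Fix $k\ge2$, the grades, the confidence threshold, and a sufficiently small support threshold and $\varepsilon$. For inputs with $O(d)$ valid rules, we show that the optimal communication per site is $d^{\max(1,k/L)}$, up to factors polynomial in the security parameter and the number of sites. The protocol assumes learning with errors, runs in polynomial time, and tolerates any collusion. The lower bound is unconditional, holds without collusion, and applies to every input that has no valid rule. Statistical privacy instead requires $\Omega(d^k)$ bits for every fixed grading, even with an honest majority.

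**Index Terms**—Association rules, secure multiparty computation, private approximation, communication complexity.

## 1 Introduction

Kantarcioglu and Clifton [1] asked how sites holding different transactions can find the globally valid association rules while revealing nothing else. Their protocol hides local pruning by padding each site's list to the size of the candidate set. Its cost therefore grows with the number of candidates, however few rules are found, and the same is true of Tassa's improvement [2]. The paper [1] ends with two questions. Can an approximate answer be obtained more cheaply with the same security? How can disclosure be traded against cost?

Suppose that several insurers want to know whether some combination of drugs predicts a complication, and do not mind missing a rule that barely passes. Without privacy, a sample of the records settles the matter. But the verdict of a sample on a borderline rule depends on how close that rule came. So does the traffic of a protocol that checks borderline rules exactly. The insurers may not have agreed to reveal this.

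We answer both questions by determining how communication depends on the precision with which the strength of a valid rule may be disclosed. There are $\Theta(d^k)$ rules of length at most $k$. Fix $k\ge2$, a rational confidence threshold in $(0,1)$, and a sufficiently small support threshold and tolerance. For inputs with $O(d)$ valid rules, the cost per site in the semihonest model is as follows.

| What may be disclosed about valid rules | Privacy | Bits per site |
|---|---|---|
| Their identity only | computational | $\tilde\Theta(d^k)$ |
| One of $L$ fixed grades each | computational | $\tilde\Theta(d^{\max(1,k/L)})$ |
| Exact support and confidence | computational | $\tilde\Theta(d)$ |
| Any fixed grading | statistical, three or more sites, no collusion | $\tilde\Theta(d^k)$ |

The tilde hides a fixed polynomial in the security parameter and the number of sites. The computational upper bounds assume learning with errors (LWE) and tolerate any collusion. The lower bounds are unconditional.

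Thus approximation saves nothing if only the identity of the rules may be disclosed. Each doubling of the number of grades takes the square root of the cost. With $k$ grades, the cost reaches the $\Omega(d)$ bound that holds even without privacy. None of this saving is available with statistical privacy.

These bounds concern the problem posed in Section 3.1 of [1], whose result is the set of rules. If the frequent itemsets are the result, two grades reduce the cost from the number of candidates to about $d$ plus the number of frequent itemsets (Section 6.1). If exact supports and confidences may be disclosed and exponential local time is allowed, $\tilde O(d)$ bits suffice for any number of valid rules (Section 6.2).

### 1.1 Overview

The protocol uses hidden samples to shortlist rules, and hidden lookups to check the shortlist exactly. The difficulty is the length of the shortlist. It depends on information that must stay private, and no useful bound on it is known in advance.

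We obtain a bound one grade at a time. The sites first check a sparse random set of rules exactly. This estimates the number of rules of grade at least one, and the estimate depends only on the grades. It bounds the shortlist for grade two, so the sites can now afford a denser random set. After $L$ phases the random set contains every rule.

The lower bound follows the same path. A cheap protocol cannot notice that one block of rules, out of many, has crossed a grade boundary. A private protocol must not notice that the block has then moved to the top of its new grade. We alternate these two moves $L$ times, passing to a sub-block each time. The result is a strong rule that the protocol fails to report.

## 2 Background and Related Work

Sampling at a lowered threshold and then verifying is due to Toivonen [3]. Liberty et al. [4] show that samples are essentially optimal sketches of itemset frequencies. Neither work requires the result to be simulatable from the exact answer.

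That requirement was introduced by Feigenbaum et al. [5]. Their protocol for Hamming distance uses a sample to choose between two procedures at square-root cost, which is the pattern of our case $L=2$. Indyk and Woodruff [6] reach polylogarithmic cost for Euclidean distance by testing a sequence of scales, and also treat set-valued near neighbor problems. Woodruff [7] gives a general transformation for numerical sums.

The closest work is that of Strauss and Zheng [8] on heavy hitters. They compute a hidden shortlist from a sketch and look up its entries privately, as we do. They also prove that the Euclidean norm must leak if communication is to be small. Their shortlist has a length fixed by public parameters. To our knowledge, no tight bounds were known across a range of permitted disclosures, for association rules or for these related problems.

Moving between inputs with the same exact answer is the basis of the hardness results of Beimel et al. [9] for private search. Our statistical bound uses a rectangle argument in the tradition of Chor and Kushilevitz [10]. Linear lower bounds for exact functions with an honest majority appear in [11], and relative to a random oracle in [12]. Those proofs also exploit the fact that traffic patterns must be simulatable.

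### 2.1 Association Rules

Site $i$ of $N\ge2$ holds a database $DB_i$ of $n_i$ transactions over $d$ items. Let $n=\sum_i n_i\geq 1$, and let $\operatorname{sup}(Z)$ be the fraction of all transactions that contain $Z$. A rule $r=(X\Rightarrow Y)$ consists of disjoint nonempty itemsets, and its length is $|X\cup Y|$. For a support threshold $s>0$ and a confidence threshold $c$, define its *margin* by

$$\mu(r)=\min\{\operatorname{sup}(X\cup Y)-s,\ \operatorname{sup}(X\cup Y)-c\operatorname{sup}(X)\}.$$

The two terms are the linear tests used in [1]. The rule is *valid* exactly when $\mu(r)\ge0$. An *$\varepsilon$-approximate answer* contains only valid rules, and contains every candidate with $\mu(r)\ge\varepsilon$. In particular, it contains every candidate with support at least $s+\varepsilon$ and confidence at least $c+\varepsilon/s$.

### 2.2 Secure Multiparty Computation

Let $\kappa$ be the security parameter. The quantities $d,n,N,1/s,1/\varepsilon$ and the number of candidates are bounded by arbitrary polynomials in $\kappa$. Thresholds are rationals of $O(\kappa)$ bits. The notation $\tilde O$ hides a *fixed* polynomial in $\kappa$ and $N$. Since $d$ may be any power of $\kappa$, this factor can be an arbitrarily small power of $d$.

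Sites are semihonest, toss independent coins, and use point-to-point channels. Communication is polynomially bounded. As usual, the messages on a site's links form a self-delimiting transcript that determines who speaks next, so silence carries no information. The *cost* of a site is the expected number of bits it sends and receives. Its *view* consists of its input, coins, transcript, and output.

### 2.3 Tools

The first two facts hold under LWE with a subexponential modulus-to-noise ratio, against polynomial-size circuits. This assumption also gives pseudorandom generators and functions.

**Fact 2.1** [13]. *Consider a public circuit of polynomial size and depth $\Delta$, with $\ell$ input and output bits. The sites can evaluate it in polynomial time and constantly many rounds, securely against any $N-1$ semihonest sites, with $\ell\cdot\mathrm{poly}(\kappa,N,\Delta)$ communication.*

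Randomized circuits and private outputs are handled by supplying coins and masks as inputs.

**Fact 2.2** [14]. *There is a two-message private information retrieval scheme for polynomial-size tables of $O(\kappa)$-bit entries. Generating a query and decoding an answer take a fixed polynomial time in $\kappa$. Answering takes polynomial time. Without the decoding key, queries for different positions are computationally indistinguishable.*

**Fact 2.3** [15]. *Two players hold subsets of size $m/4$ of an $m$-element set, which are either disjoint or share exactly one element. Deciding which case holds with error at most $1/3$ requires $\Omega(m)$ bits, even with public coins.*

## 3 Secure Approximate Rule Mining

### 3.1 Problem Definition

Let $Q$ be a public list of $M$ candidate rules. A *grading* is a sequence

$$0=\theta_1<\theta_2<\dots<\theta_L\le\varepsilon.$$

Let $\eta$ be its smallest gap, with $\eta=1$ if $L=1$. We assume that $1/\eta$ is polynomially bounded. The *grade* of $r$ is the number of thresholds that are at most $\mu(r)$, so invalid rules have grade zero. Put

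$$G_0=Q,\qquad G_j=\{r\in Q:\mu(r)\ge\theta_j\},\qquad R=|G_1|.$$

The *disclosure* of an input is $(G_1,\dots,G_L)$. We also consider *full disclosure*, which lists the valid rules with their exact supports and confidences.

A *mining protocol* gives all sites the same $\varepsilon$-approximate answer, except with negligible probability. It is *private* against a coalition if a simulator, given the coalition's databases and the disclosure, generates a view that polynomial-size circuits cannot distinguish from the real one. It is *statistically private* if the statistical distance is negligible. The simulator is not given the other sites' database sizes.

### 3.2 Method

#### 3.2.1 Hidden Shortlists

Each site samples

$$q=\lceil 8\eta^{-2}(\kappa+\ln(4NM))\rceil$$

of its transactions with replacement. An empty site uses arbitrary transactions. By Hoeffding's inequality, with probability at least $1-e^{-\kappa}$ every nonempty site estimates all the at most $2M$ relevant local supports within $\eta/4$. Averaging with weights $n_i/n$ gives estimates $\hat\mu$ with $|\hat\mu(r)-\mu(r)|\le\eta/2$ for all $r$.

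Define $H_1=Q$, and $H_j=\{r:\hat\mu(r)\ge\theta_j-\eta/2\}$ for $j\ge2$. When the estimates are accurate,

$$G_j\subseteq H_j\subseteq G_{j-1}.\tag{1}$$

Neither $H_j$ nor its size will be revealed.

#### 3.2.2 Padding That Depends Only on Grades

Let $W\ge2$ be the least power of two with $W^L\ge M$, and put $p_j=W^{j-L}$. A public seed determines, through a pseudorandom generator, sets $S_1,\dots,S_L\subseteq Q$. Each rule is placed in $S_j$ with probability $p_j$. In particular, $S_L=Q$.

**Protocol 1: Mining with graded disclosure**

*Phase 0.* Each site draws its sample and tabulates its local counts of $X$ and $X\cup Y$ for every candidate. Site 1 announces the seed. Set $O_0=\emptyset$.

*Phase $j$, for $j=1,\dots,L$.* Set $b_j=5W(|O_{j-1}|+\kappa)$.

1. The sites run a secure computation on their samples and sizes. It selects the first $b_j$ rules of $S_j\cap H_j$, padding with dummies to length $b_j$. It publishes one retrieval query per entry. The entries and decoding keys are split into $N$ additive shares, one per site.
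2. Each site answers every query on its own table and keeps the answers.
3. The sites run a secure computation on the answers, shares, and sizes. It decodes and adds the counts. It publishes, in sorted order, the set $O_j$ of nondummy entries with $\mu(r)\ge\theta_j$.

*Output* $O_L$.

**Theorem 3.1.** *Assume LWE as in Section 2.3. For every grading, Protocol 1 outputs $G_L$ except with negligible probability. It runs in polynomial time and $O(L)$ rounds, and is private against every coalition of at most $N-1$ sites. The cost per site is*

$$\tilde O\big(L\,(d/\eta^2+M^{1/L}+R)\big).$$

**Proof.** *Correctness.* A binomial variable $Z$ with mean $x$ satisfies $\mathbb E\,2^Z\le e^x$ and $\mathbb E\,2^{-Z}\le e^{-x/2}$. Markov's inequality gives

$$\Pr[Z>2x+\kappa]\le2^{-\kappa},\qquad \Pr[Z<x/2-\kappa]\le2^{-\kappa}.$$

Put $x_j=p_j|G_j|$ and $t_j=|S_j\cap G_j|$, with $t_0=0$. Note that $x_0\le1$. For truly random sets, except with probability $3L2^{-\kappa}$, all $j=1,\dots,L$ satisfy

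$$\tfrac12x_{j-1}-\kappa\le t_{j-1}\le2x_{j-1}+\kappa,\qquad |S_j\cap G_{j-1}|\le2Wx_{j-1}+\kappa.\tag{2}$$

A polynomial-size circuit containing the sets $G_j$ can test (2). Hence (2) also fails with negligible probability for the pseudorandom sets.

Assume (1), (2), and correct decoding. Suppose inductively that $|O_{j-1}|=t_{j-1}$. Then

$$|S_j\cap H_j|\le|S_j\cap G_{j-1}|\le4W(t_{j-1}+\kappa)+\kappa\le b_j.$$

So the whole of $S_j\cap H_j$ is checked, and (1) gives

$$O_j=S_j\cap G_j.\tag{3}$$

Thus $O_L=G_L$. This is an $\varepsilon$-approximate answer because $0\le\theta_L\le\varepsilon$.

*Cost.* We have $b_1=5W\kappa$. For $j\ge2$, (2) gives

$$b_j\le10\,p_j|G_{j-1}|+10W\kappa\le10(R+W\kappa).$$

The two circuits of phase $j$ have $\tilde O(qd+b_j)$ input and output bits. They perform the retrieval algorithms, comparisons, iterated additions, and selection from a list by prefix sums. Their size is polynomial, and their depth is a fixed polynomial in $\kappa$. Fact 2.1 and $W\le2M^{1/L}$ give the bound. The failure event contributes negligibly to the expectation.

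*Privacy.* By sequential composition [16], we may replace the secure computations by ideal calls. Besides its own data and coins, a coalition then sees the seed, the queries, its shares, and the sets $O_j$.

The simulator chooses a seed and computes $O_j$ by (3), and hence every $b_j$. It generates queries for a fixed position and uniformly random shares.

To compare this with the real view, first replace each published $O_j$ by $S_j\cap G_j$. This changes the execution with negligible probability. The shares are now never recombined. Since one site lies outside the coalition, the coalition's shares are uniform and independent of the shared values. The decoding keys are therefore unused. By Fact 2.2, we may replace the queries one at a time by queries for the fixed position. The result is the simulated view. □

## 4 The Cost of Coarse Disclosure

In this section and the next, $k\ge2$ and a rational $c\in(0,1)$ are fixed. The candidates are all rules of length at most $k$. Constants may depend on $k$ and $c$, and bounds hold for all sufficiently large $d$ and $\kappa$.

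We first describe a family of databases with controllable margins. Let $v$ be the largest power of two with $kv\le d$. Choose disjoint sets $V_1,\dots,V_k$ of $v$ items each. A tuple $Z=(u_1,\dots,u_k)\in V_1\times\dots\times V_k$ represents the *designated* rule $\{u_1,\dots,u_{k-1}\}\Rightarrow\{u_k\}$. A *box* is a set $U_1\times\dots\times U_k$ with $U_i\subseteq V_i$.

**Lemma 4.1.** *There is $\sigma_0(k,c)>0$ with the following property. For $0<s,\varepsilon\le\sigma_0$, there are a polynomially bounded $n\ge2/\eta$ and a number $\rho\in[0,1)$ such that the following holds with $T=\lceil\varepsilon n\rceil$ and $K=T+3v^k$.*

*Let site 1 choose a list of at most $K$ boxes. Let site 2 choose a list of at most $K$ boxes and an integer offset $o\in[0,K]$. Repetitions are allowed. From its own choices alone, each site can form a database, of a size independent of those choices, so that:*

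1. *the two databases contain $n$ transactions in total;*
2. *every rule that is not designated is invalid;*
3. *a designated rule $Z$ has margin $(\ell(Z)+\rho)/n$, where its* level *$\ell(Z)$ is the number of listed boxes containing it, minus $o$.*

The proof is in the Appendix. We call these *box inputs*, and give the remaining sites empty databases.

Let $y_j$ be the least integer level whose margin is at least $\theta_j$, and put $y_0=-2$. Since $n\eta\ge2$,

$$y_1=0,\qquad y_{j+1}\ge y_j+2\quad(0\le j<L),\qquad y_L\le T.\tag{4}$$

The next lemma shows that a private protocol cannot be cheaper on easy data.

**Lemma 4.2.** *Suppose a protocol is private against each single site, under a grading or under full disclosure. Then the cost of any site differs negligibly between any two inputs that have no valid rule.*

**Proof.** Consider site 1, and let its databases in the two inputs be $DB_1$ and $DB_1'$. Let $E$ consist of more than $\max(|DB_1|,|DB_1'|)/s$ empty transactions. Neither $(DB_1,E,\dots,E)$ nor $(DB_1',E,\dots,E)$ has a valid rule, so all four inputs have the same disclosure.

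Privacy against site 1 shows that each original input costs it the same as the corresponding new input, up to a negligible amount. Site $i\ge2$ holds $E$ in both new inputs, and it sees the traffic on the link $(1,i)$. Privacy against site $i$ shows that the expected traffic on that link is also the same in both, up to a negligible amount. Sum over $i$. □

**Theorem 4.3.** *Let $0<s,\varepsilon\le\sigma_0$, and take any grading with $L$ grades. Suppose a mining protocol is private against each single site. Then every site, on every input with no valid rule, has cost*

$$\Omega\big(d+d^{k/L}/L^2\big).$$

*This holds regardless of rounds, local computation, or cryptographic assumptions.*

**Proof.** Let $C$ be the largest cost of site 1 on a box input with no valid rule. By Lemma 4.2 and renaming of the sites, it suffices to bound $C$.

Call an execution *quiet* if site 1 exchanges at most $10C$ bits and outputs the empty list. On a box input with no valid rule, Markov's inequality shows that the execution is quiet with probability at least $0.9-o(1)$. If some rule has level at least $T$, it is quiet with negligible probability.

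Two players can run this test with $O(C+1)$ bits. Alice plays site 1, Bob plays all the other sites, and they stop when the budget is exceeded.

*The term $d$.* Given $A,B\subseteq V_1$, Alice lists $T+1$ copies of $A\times V_2\times\dots\times V_k$. Bob does the same with $B$ and uses offset $T+2$. If the sets are disjoint, all levels are negative. Otherwise some level equals $T$. Fact 2.3 gives $C=\Omega(v)=\Omega(d)$.

*A tree of boxes.* Put $m=2^{\lfloor k\log_2v/L\rfloor}$, so $m=\Omega(d^{k/L})$. We may assume $m\ge4$, since otherwise the first bound suffices.

Name the items of each $V_i$ by $\log_2v$ bits. A designated rule is then a string of $k\log_2v$ bits. Cut its first $L\log_2m$ bits into digits $Z_1,\dots,Z_L\in[m]$. Fixing any set of digits defines a box.

Choose independent uniform sets $A_1,\dots,A_L\subseteq[m]$ of size $m/4$, and choose $z_i$ uniformly from $A_i$. Site 1 always lists the boxes $\{Z:Z_i=a\}$ for $i\in[L]$ and $a\in A_i$. Let $\lambda_j(Z)$ be the length of the longest common prefix of $(Z_1,\dots,Z_L)$ and $(z_1,\dots,z_j)$.

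For $j\in[L]$ and $B\subseteq[m]$, define an input $\mathcal I_j(B)$ by

$$\ell(Z)=\begin{cases}y_{\lambda_{j-1}(Z)}+[Z_j\in A_j],&\lambda_{j-1}(Z)<j-1,\\[2pt] y_j-2+[Z_j\in A_j]+[Z_j\in B],&\lambda_{j-1}(Z)=j-1.\end{cases}\tag{5}$$

Here brackets denote indicators. Site 2 can produce (5) without knowing $A_j$. It uses offset $L+1$ and lists three kinds of boxes.

- It lists $\{Z:Z_i=a\}$ for every $i\ne j$ and $a\notin A_i$. Together with site 1's boxes for these $i$, this contributes the constant $L-1$.
- It lists the boxes with prefixes $(z_1,\dots,z_i)$ for $1\le i<j$. Their multiplicities are the successive increments of $y_0,\dots,y_{j-2},y_j-2$, which are nonnegative by (4).
- It lists the boxes with prefixes $(z_1,\dots,z_{j-1},b)$ for $b\in B$.

There are at most $Lm+T\le K$ boxes in this list.

Also define $\mathcal I^*$, in which the level is $y_{\lambda_L(Z)}$ when $\lambda_L(Z)<L$, and $T$ otherwise. Site 2 produces it in the same way, complementing all $L$ sets $A_i$ and using offset $L+2$. This takes at most $Lm+T+2\le K$ boxes.

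*The hybrid argument.* Let $\mathrm{NO}_j$ be $\mathcal I_j(B)$ for a uniform $B$ of size $m/4$ disjoint from $A_j$. Let $\mathrm{YES}_j$ be $\mathcal I_j(B)$ for a uniform $B$ of size $m/4$ with $A_j\cap B=\{z_j\}$. Set $\mathrm{NO}_{L+1}=\mathcal I^*$. By (4) and (5), the grade of $Z$ is

$$\lambda_{j-1}(Z)\ \text{ in }\mathrm{NO}_j,\qquad\lambda_j(Z)\ \text{ in }\mathrm{YES}_j.$$

Let $a_j$ and $a_j'$ be the probabilities of a quiet execution on $\mathrm{NO}_j$ and $\mathrm{YES}_j$. The input $\mathrm{NO}_1$ has no valid rule, so $a_1\ge0.9-o(1)$. The input $\mathrm{NO}_{L+1}$ has a rule of level $T$, so $a_{L+1}$ is negligible.

For each choice of the $A_i$ and $z_i$, the inputs $\mathrm{YES}_j$ and $\mathrm{NO}_{j+1}$ have the same disclosure and the same database at site 1. Quietness can be read from that site's view. Privacy therefore makes $|a_j'-a_{j+1}|$ negligible. Summing over $j$, some $j$ satisfies

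$$a_j-a_j'\ge0.8/L.$$

*Reduction to disjointness.* By averaging, fix $z_1,\dots,z_{j-1}$ and the sets $A_i$ with $i\ne j$ so that this gap is preserved. The pair $(A_j,B)$ is now a uniform disjoint pair in $\mathrm{NO}_j$. In $\mathrm{YES}_j$ it is a uniform pair with one common element.

Given an instance of Fact 2.3, the players apply a public random permutation to $[m]$. They use the resulting sets as $A_j$ and $B$, and test for quietness. Every disjoint pair passes with the same probability. Every intersecting pair passes with a probability smaller by at least $0.8/L$. Hence $O(L^2)$ independent repetitions decide the instance, and $L^2C=\Omega(m)$. □

The bound on $C$ uses privacy only against site 1, and only on inputs of fixed sizes. As a worst-case bound, it therefore holds even if database sizes are public. The term $d$ uses no privacy at all, so by Lemma 4.2 it also holds on every input without valid rules under full disclosure.

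For comparison, *exact* mining has worst-case cost $\Omega(d^k)$ even without privacy. Let the two players list their sets of designated rules as singleton boxes, and use offset 2. A valid rule exists exactly when the sets intersect.

## 5 Difficulties with Statistical Privacy

With three or more sites and no collusion, any function can be computed without computational assumptions [17]. Testing every candidate in this way costs $\tilde O(d^k)$. We show that grades do not improve on this.

**Theorem 5.1.** *Let $0<s,\varepsilon\le\sigma_0$, and take any grading. Suppose a mining protocol is statistically private against each single site. Then every site has cost $\Omega(d^k)$ on every input with no valid rule.*

**Proof.** Define $C$ as in Theorem 4.3, and let $m=v^k$. Suppose that $C+1\le m/8$.

Site 1 draws uniform independent bits $A_z$, one for each designated rule $z$. It lists the singleton boxes of the rules with $A_z=1$. Site 2 uses offset 2 and lists $t$ copies of one singleton $\{z\}$, where $0\le t\le T+2$. Then $z$ has level $t+A_z-2$, and every other rule is invalid.

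Let $\tau$ be site 1's transcript, followed by a bit that says whether its output is empty. At $t=0$ there is no valid rule, and the execution does not depend on $z$. Since the bits of $A$ are independent,

$$\sum_zI(A_z;\tau)\le H(\tau)\le C+1.$$

Fix $z$ with $I(A_z;\tau)\le1/8$. Let $P_{a,t}$ be the distribution of $\tau$ given $A_z=a$. Pinsker's inequality bounds the statistical distance between $P_{0,0}$ and $P_{1,0}$ by $\sqrt{2I(A_z;\tau)}\le1/2$.

Site 1's coins and remaining input bits are independent of the other sites. The rectangle property of protocols therefore gives nonnegative factors with

$$P_{a,t}(\tau)=\alpha_a(\tau)\,\beta_t(\tau).$$

Define

$$\Phi(t)=\sum_{\tau\text{ with empty output}}\min\{\alpha_0(\tau),\alpha_1(\tau)\}\,\beta_t(\tau).$$

The distance bound and correctness give $\Phi(0)\ge1/2-o(1)$. At $t=T+2$, the rule $z$ must be reported, so $\Phi(T+2)$ is negligible.

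Increasing $t$ by one moves the level of $z$ from $t-2$ to $t-1$ if $A_z=0$, and from $t-1$ to $t$ if $A_z=1$. By (4), at most one of these moves changes the grade. Choose $a$ for which the grade is unchanged. Statistical privacy against site 1 then makes the right side of

$$|\Phi(t+1)-\Phi(t)|\le\sum_\tau\alpha_a(\tau)\,|\beta_{t+1}(\tau)-\beta_t(\tau)|=\|P_{a,t+1}-P_{a,t}\|_1$$

negligible. Since $T$ is polynomially bounded, summing over $t$ gives a contradiction. Thus $C=\Omega(d^k)$, and Lemma 4.2 completes the proof. □

## 6 Communication and Computation Costs

For fixed $k$ and a fixed grading, Theorem 3.1 gives cost $\tilde O(d+d^{k/L}+R)$. Theorem 4.3 matches this whenever $R=O(d^{\max(1,k/L)})$. Under full disclosure, the sites can use $k$ equally spaced grades, since these are computable from the disclosure. Together with Section 5, this proves the table in Section 1.

### 6.1 Frequent Itemsets

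The protocol of [1] finds frequent itemsets one length at a time and pads to the candidate set. That set can have order $d^2$ members when only $d$ itemsets are frequent. Two grades remove this overhead.

**Corollary 6.1.** *Assume LWE as in Section 2.3. Let $F$ be the family of all itemsets with support at least $s$, and suppose $|F|$ is polynomially bounded. The sites can find all itemsets with support at least $s+\varepsilon$ in polynomial time, at cost $\tilde O(d/\varepsilon^2+|F|)$ per site. The view of any coalition of at most $N-1$ sites is simulatable from its own data and these two families.*

**Proof.** Use the margin $\operatorname{sup}(Z)-s$ and the grading $(0,\varepsilon)$. The proof of Theorem 3.1 applies unchanged.

Run Protocol 1 first on the single items. Then run it for each successive length, on the itemsets all of whose immediate subsets were output. These candidate lists are determined by the disclosure, and each has at most $d|F|$ members. Each run therefore costs

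$$\tilde O\big(d/\varepsilon^2+\sqrt{d|F|}+|F|\big)=\tilde O(d/\varepsilon^2+|F|).$$

A frequent itemset of length $\ell$ has $2^\ell$ frequent subsets, so there are at most $1+\log_2|F|$ runs. □

### 6.2 Many Valid Rules

Under full disclosure, the term $R$ can be removed at the price of computation. We use Protocol 1 to supply counterexamples to the halving algorithm [18]. Roth and Roughgarden [19] used halving over small databases in a similar way for differential privacy.

**Theorem 6.2.** *Assume LWE as in Section 2.3. Under full disclosure, there is a mining protocol with cost $\tilde O(d/\varepsilon^2)$ per site, for every $R$. It is private against every coalition of at most $N-1$ sites, provided that the sites and the simulator may run in time exponential in $d\varepsilon^{-2}\log M$. Distinguishers remain of polynomial size.*

**Proof.** *Halving.* Assume $M\ge2$. A hypothesis is a sequence $E$ of $q'=O(\varepsilon^{-2}\log M)$ transactions. It *votes* for $r$ if the margin of $r$ in $E$ is at least $\varepsilon/2$. By Hoeffding's inequality, some hypothesis $E^*$ has all its margins strictly within $\varepsilon/4$ of the true ones.

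The sites keep a public set of surviving hypotheses, initially all $2^{q'd}$ of them. Let $\Lambda$ be the set of rules for which at least half of the survivors vote. Define

$$\varphi(r)=\begin{cases}\varepsilon/4-\mu(r),&r\in\Lambda,\\ \mu(r)-3\varepsilon/4,&r\notin\Lambda.\end{cases}$$

A *search* runs Protocol 1 with a fresh seed and with $\varphi$ in place of $\mu$. It uses $L=\lceil\log_2M\rceil$ and $\theta_j=(j-1)\varepsilon/(4L)$, and stops at the first nonempty $O_j$. The analysis of Theorem 3.1 applies because $\varphi$ is estimated as accurately as $\mu$.

If every $O_j$ is empty, then $\varphi(r)<\varepsilon/4$ for all $r$. Hence $\Lambda$ is an $\varepsilon$-approximate answer, and the sites output it.

Otherwise, take the first rule $r$ returned. Since $\varphi(r)\ge0$, the vote of $E^*$ on $r$ disagrees with $\Lambda$. Delete all hypotheses that agree with $\Lambda$ on $r$. This removes at least half of the survivors and keeps $E^*$. So $q'd+1$ searches suffice, and we impose this limit.

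*Cost.* Each site draws one sample, of $\tilde O(d/\varepsilon^2)$ bits, for all the searches. It announces the sample once, encrypted under its own key with a pseudorandom function in counter mode. These ciphertexts and $\Lambda$ are written into the public circuits, so the site supplies only its key in place of the sample.

Here $W=2$, and every executed phase has $b_j=10\kappa$. Each search therefore costs $\tilde O(1)$, and the total is $\tilde O(d/\varepsilon^2)$.

*Privacy.* The test $\varphi(r)\ge\theta_j$ compares $\mu(r)$ with a positive number. Full disclosure determines its outcome. Thus the simulator can compute from the seeds the ideal sequence of lists $\Lambda$ and sets $O_j$ given by (3).

Each $\Lambda$ depends only on earlier seeds. The correctness argument of Theorem 3.1 therefore shows that the real sequence equals the ideal one except with negligible probability.

Fix the inputs and the seeds. The ideal sequence has polynomial length and can be given to a reduction as advice. With this advice, the rest of the execution is a polynomial-size computation, so the hybrids of Theorem 3.1 apply. After those hybrids the encryption keys are used only to encrypt. We can then replace the honest sites' ciphertexts by encryptions of zeros. The resulting view depends only on the coalition's data and the disclosure. □

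## 7 Conclusions and Further Work

For rules of fixed length and inputs with few valid rules, the exponent of communication is set by the number of grades that may be disclosed. Under LWE, $k$ grades suffice to match the exponent of nonprivate sampling. Coarser disclosure forces extra traffic even on databases that contain nothing of interest.

The lower bounds measure how finely a view may depend on the margins, with the same thresholds for every rule. They do not bound the number of bits leaked under other definitions. For example, a protocol allowed to announce the length of its shortlist lies outside our model.

Several questions remain. We have not determined the optimal dependence on $\varepsilon$, or on large $R$ for a fixed grading. We do not know whether Theorem 6.2 can be achieved in polynomial time. Theorem 5.1 does not cover full disclosure, and it leaves open the weakest assumption under which grades save communication. Finally, our protocols rely on homomorphic encryption, and we make no claim about their practical running time.

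## Appendix: Proof of Lemma 4.1

*A base database.* Generate a transaction as follows. Choose $J$ uniformly from $[k]$.

- If $J=k$, include each item of $V_k$ with probability $c$, and each item of $V_1,\dots,V_{k-1}$ with probability $c/2$.
- If $J<k$, omit $V_J$ and include each item of the other sets $V_i$ with probability $c/2$.

Given $J$, the choices are $k$-wise independent. Items outside the sets $V_i$ never occur, so rules containing them are invalid.

Write $c=c_1/c_2$ with integers $c_1,c_2$. It suffices to have $k$-wise independent variables that are uniform on $2c_2$ values. For each prime factor $p$ of $2c_2$, counted with multiplicity, take a random polynomial of degree less than $k$ over an extension of $\mathbb F_p$ with between $d$ and $pd$ elements. Keep one coordinate of each evaluation. The product of these sample spaces has size polynomial in $d$. By repeating it, we obtain a base database with exactly the stated distribution and with a size $n_0$ as large as we need.

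Put $\sigma=(1-c)(c/2)^k/k$. The antecedent of a designated rule occurs only when $J=k$. Thus the rule has confidence exactly $c$ in the base, and support $2(c/2)^k/k\ge2\sigma$.

For any rule $X\Rightarrow Y$ of length at most $k$ on these items, the base satisfies

$$\operatorname{sup}(X\cup Y)-c\operatorname{sup}(X)=\frac1k\sum_{J=1}^k\Pr[X\mid J]\,\big(\Pr[Y\mid J]-c\big).\tag{6}$$

Every summand is nonpositive. We claim that (6) is at most $-\sigma$ unless the rule is designated.

If $Y$ is not a single item of $V_k$, consider $J=k$. Then $\Pr[X\mid J]\ge(c/2)^{k-1}$ and $\Pr[Y\mid J]\le\max(c/2,c^2)$, which proves the claim.

Otherwise $|X|\le k-1$, and since the rule is not designated, $X$ misses some $V_J$ with $J<k$. For that $J$, we have $\Pr[X\mid J]\ge(c/2)^{k-1}$ and $\Pr[Y\mid J]=c/2$. The claim follows again.

*Packets.* The *packet* of a box $U_1\times\dots\times U_k$ consists of $2^{k-1}$ transactions. There is one for each way of choosing either $U_i$ or $V_i\setminus U_i$ for every $i<k$, and it is the union of the chosen sets. We add $U_k$ to the transaction that chooses $U_i$ for every $i<k$.

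A packet raises the count of every designated antecedent by exactly one. It raises the count of a designated tuple by one if the tuple is in the box, and by zero otherwise.

Add exactly $P=\lfloor\sigma n_0/2^k\rfloor$ packets to the base. The total size is $n=n_0+2^{k-1}P\le2n_0$. For large $n_0$ we have $P\ge\sigma n/2^{k+2}$.

At most $\sigma n_0/2$ transactions have been added. By (6), every nondesignated rule still fails the confidence test.

If a designated tuple lies in $h$ of the $P$ boxes, the second term of its margin is $(h-cP)/n\le\sigma/4$. Its support is at least $\sigma$. For $s\le\sigma/2$ the first term is larger, so the margin equals $(h-cP)/n$.

*Dividing the packets.* Put

$$\gamma=\min(c,1-c),\qquad\sigma_0=\gamma\sigma/2^{k+5},\qquad h_0=\lceil cP\rceil,\qquad\rho=h_0-cP.$$

For $\varepsilon\le\sigma_0$ we have $\varepsilon n\le\gamma P/8$. Choose a polynomially bounded $n_0\ge2/\eta$ large enough that $K\le\gamma P/8+1+3v^k\le\gamma P/3$. Then $K\le h_0$ and $2K+h_0\le P$.

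Site 1 holds the packets of its list, padded with packets of empty boxes to a total of $K$. Site 2 holds the base, the packets of its list, and $h_0-o$ packets of the full box. It pads its packets in the same way to a total of $P-K$.

A designated tuple now lies in $h=h_0+\ell(Z)$ boxes, so its margin is $(\ell(Z)+\rho)/n$. □
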